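\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bs}{\beta^\star}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\soft}{soft}

\title{High-Dimensional Multivariate Time Series With Unknown Spatial Radius: Optimal Error in Nearly Linear Time}
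\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial structure can make a large vector autoregression easier to estimate, but the radius of dependence is seldom known. Existing guarantees for an unknown radius require strong edges at the boundary and a sample size that grows with the number of series. We remove both requirements. Suppose that $k$ series are observed $N$ times, that $P$ coefficients lie within the unknown radius, and that $s$ of them are non-zero. We estimate the whole coefficient vector with squared error of order $s\log(eP/s)/N$, without knowing $s$ or the radius and with no condition on $N$, on the signal strength, or on the positions. A minimax lower bound shows that the rate cannot be improved. We also control computing time. A randomized search for the radius gives error of order $\{k+s\log(eP/k)\}/N$ in an expected number of operations that is, up to logarithmic factors, of order $NP$. This is the cost of a single least squares gradient when the radius is known.
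\end{abstract}

\section{Introduction}

Networks of pollution monitors, weather stations and traffic sensors produce many time series, each attached to a position in space. A vector autoregression of order $L$ for $k$ such series has $p=k^2L$ coefficients, often far more than the number $N$ of observations. When $s$ coefficients are non-zero, $\ell_1$-penalized least squares has squared error of order $s\log p/N$, provided $N\gtrsim s\log p$ \citep{BM15}. Equation-by-equation analyses relax the sample size requirement, but not below $\log k$ \citep{KC15}. These results make no use of the positions.

\citet{SBE17} proposed to estimate the radius $\rho$, the length of the longest edge, from a sample of nodes, and then to fit only the coefficients within that radius. Let $p(0,r)$ be the number of coefficients at distances up to $r$. Their main result, Theorem 2, bounds the squared error by a multiple of $s\log p(0,\rho-\delta)/N$. It covers only the coefficients at distances up to $\rho-\delta$, and it assumes $N\gtrsim s\log p$ and that every non-zero coefficient is at least of order $\sqrt{s\log p/N}$. It also needs the sample to contain a node with an edge of length at least $\rho-\delta$. There may be just one such node, in which case a uniform design must regress a constant fraction of the nodes on all others.

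Other uses of spatial structure have related restrictions. \citet{GWY16} select the bandwidth of a banded autoregression by an information criterion, and \citet{HRSD22} extend the approach to general distances. For a fixed bandwidth, \citet{GWY16} obtain the rate $k/N$, assuming that $\log k=o(N)$ and that every node has a strong edge at the boundary of the band. \citet{WSZM20} use distance-weighted penalties. They need no lower bound on the signal, and they improve the constant in the rate $s\log p/N$ but not its order. \citet{Bai26} treats several variables per site, given a spatial graph that contains the support. With independent observations, \citet{BLT18} attain the rate $s\log(ep/s)/N$ adaptively, and \citet{SS21} exploit an ordering of the predictors by validating nested fits. On the computational side, \citet{Pe24} proposes a general subquadratic search algorithm for network reconstruction. We know of no earlier method with proven optimal error and nearly linear computing time when the radius is unknown.

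We give such a method. It has a tuning parameter $h\in[1,p]$, and for every $N$ it achieves
\[
\text{squared error}\;\lesssim\;\frac{h+s\log\{e+p(0,\rho)/h\}}{N},
\qquad
\text{time}\;\lesssim\;N\Big\{p(0,\rho)+h+\frac ph\Big\}\,\mathrm{polylog}(pN),
\]
both in expectation. With $h=k$ the time is nearly linear in $Np(0,\rho)$. With $h$ selected from the data the error is of the minimax order $s\log\{e\,p(0,\rho)/s\}/N$. The method does not try to recover $\rho$, which is impossible when the longest edge is weak. It enlarges a working radius only until the gradient outside that radius no longer matters. We show that this can be checked by sampling, and that the working radius grows slowly.

Several ingredients are borrowed. The alternation between sampling for a radius and fitting within it builds on \citet{SBE17}. Sparse stochastic optimization in epochs of growing length appears in \citet{ANW12}, and the form of our oracle inequality goes back to \citet{DJ94}. Combining many cheap tests with a few expensive ones is Levin's work investment strategy \citep[see][]{Go17}. The decay of inverses of band matrices is due to \citet{DMS84}, and \citet{GWY16} prove a related approximation for autocovariances.

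Section \ref{sec:model} sets up the model, Section \ref{sec:method} describes the method, and Section \ref{sec:theory} states its properties. The proofs are in the Appendix.

\section{Vector autoregressive processes with spatial structure}
\label{sec:model}

We observe $X(1-L),\dots,X(N)\in\mathbb R^k$ from a stable, stationary process
\[
X(t)=\sum_{l=1}^L A_l\,X(t-l)+\bm e(t)=\bs Z(t)+\bm e(t).
\]
The errors $\bm e(t)$ are independent $N(0,\Sigma)$ vectors, and $\Sigma$ is positive definite but need not be diagonal. The vector $Z(t)$ stacks $X(t-1),\dots,X(t-L)$, and $\bs=(A_1,\dots,A_L)$ is a $k\times kL$ matrix. We write $\Gamma=\Cov(Z(t))$. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector or of the entries of a matrix, and $\norm{\cdot}_\op$ the operator norm.

\subsection{Positions and radius}

The $k$ components, or nodes, have known positions in $\mathbb R^d$. The positions are arbitrary and may coincide. For an index $a=(i,j)$ of $\bs$, let $d_a$ be the distance between node $i$ and the node to which predictor $j$ belongs. Put
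\[
p(0,r)=\#\{a:d_a\le r\}.
\]
Own lags are counted, so $kL\le p(0,r)\le p$. As in \citet{SBE17}, the radius $\rho$ is the largest distance between two nodes linked by a non-zero entry of $A_1,\dots,A_L$ or $\Sigma^{-1}$.

\subsection{Ranking coefficients by distance}
\label{sec:ranks}

We shall threshold coefficient $a$ according to $p(0,d_a)$. Sorting all distances would take quadratic time, so we use an approximation. For $\sigma>0$, partition $\mathbb R^d$ into the half-open cubes of the grid $\sigma\mathbb Z^d$. Let $\nu_i(\sigma)$ be $L$ times the number of nodes in the cube of node $i$ and the $3^d-1$ adjacent cubes. Let $\nu_i(0)$ be $L$ times the number of nodes at the position of $i$. Let $\sigma_a$ be the smallest number in $\{0\}\cup\{2^m:m\in\mathbb Z\}$ that is at least $d_a$. The local and global ranks of $a=(i,j)$ are
\[
q_a=\nu_i(\sigma_a),\qquad r_a=\sum_{i'=1}^k\nu_{i'}(\sigma_a).
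\]
The counts can be tabulated with one sort per scale. This takes $O(k\log(2k)\log(2\Delta))$ operations, where $\Delta$ is the ratio of the largest to the smallest positive distance ($\Delta=1$ if there is none). The table does not depend on the observations, and the computing times below are in addition to this cost.

\section{Iterated two-step thresholding method}
\label{sec:method}

The method is summarized in Table \ref{tab:method}. Its inputs are a tolerance $h\in[1,p]$, an error probability $\eps\in(0,1)$, and the spectral bound $\alpha$ of Assumption \ref{ass} below. Set
\[
R=\alpha^{-1/2},\quad K=3(2+\sqrt L R)^2,\quad J=\Big\lceil\frac1\alpha\Big\rceil,\quad
g=L\Big\lceil\frac{4+\log R}{\alpha}\Big\rceil,\quad \ell=\log\frac{4pN}{\eps}.
\]

The method moves forward through the observations in stages. A stage of length $n$ skips a gap of $gn$ time points and uses the block of the next $n$. Let $\bar n$ be the largest of $1,2,4,\dots$ with $(2J+1)(g+1)\bar n\le N$. If there is none, the estimate is $0$. Otherwise we run $J$ stages of each of the lengths $1,2,4,\dots,\bar n$, in that order. This leaves room for one more gap and block of length $\bar n$, which we call the validation block.

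Define
\begin{equation}
\label{eq:weights}
x_a=\log\frac{e+r_a/h}{\eps},\qquad \cA_n=\{a:\ x_a\le n,\ q_a\le e^{2n}\}.
\end{equation}
A stage of length $n$ works only with indices in $\cA_n$. Let $b$ be the estimate at its start, with rows $b_i$. For $a=(i,j)$ and $v\in\{1,2,4,\dots,n\}$, let $\wh G_a(v)$ be the average of
\[
\{X_i(t)-b_iZ(t)\}\,Z_j(t)
\]
over the first $n/v$ time points of the block, truncated to $[-2R,2R]$. It estimates entry $a$ of the negative population gradient $G=(\bs-b)\Gamma$. The corresponding threshold is
\[
\tau_a(v)=2K\sqrt{3v\,(x_a+\log v)/n}.
\]

\begin{table}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
Start from $b=0$ and $\wh\rho=0$. In each stage, of length $n$:
\begin{itemize}
\item[1.] Update the radius.
\begin{itemize}
\item[1.1] For each level $v\in\{1,2,4,\dots,n\}$, draw $I_v=\lceil \ell^2vp/h\rceil$ of the $p$ indices independently and uniformly.
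\item[1.2] Flag an index $a$ drawn at level $v$ if $a\in\cA_n$ and $|\wh G_a(v)|>\tau_a(v)$.
\item[1.3] Replace $\wh\rho$ by the maximum of $\wh\rho$ and the distances $d_a$ of flagged indices.
\end{itemize}
\item[2.] Update the coefficients.
\begin{itemize}
\item[2.1] Simultaneously for all $a\in\cA_n$ with $d_a\le\wh\rho$, replace $b_a$ by $\soft(b_a+\wh G_a(1),\tau_a(1))$.
\item[2.2] Rescale to norm $R$ every row of $b$ whose norm exceeds $R$.
\end{itemize}
\end{itemize}
After the last stage, return $\wh\beta_h=b$.
\end{minipage}}
\caption{Iterated two-step thresholding, with $\soft(y,\tau)=\mathrm{sign}(y)(|y|-\tau)_+$.}
\label{tab:method}
\end{table}

\subsection{Step 1}

The gradient outside the working radius may be concentrated on a few large entries or spread over many small ones. Large entries take many draws to find, but few time points to recognize. For small entries it is the other way around. Level $v$ therefore multiplies the number of draws by $v$ and divides the number of time points by $v$, so that all levels cost about the same.

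\subsection{Step 2}

Step 2 is a single proximal gradient step for a weighted $\ell_1$ penalty, followed by a projection. Neither $\cA_n$ nor $\wh\rho$ ever shrinks, so $b$ always vanishes outside $\{a\in\cA_n:d_a\le\wh\rho\}$. It is stored as a sparse matrix.

\subsection{Selection of the tolerance}

To choose $h$ from the data, fix $h_0\in[1,k]$ and compute $\wh\beta_h$ for every $h$ in
\[
\cH=\{h_0,2h_0,4h_0,\dots\}\cap[1,\min(p,kN)].
\]
Let $F(b)$ be the average of $\norm{X(t)-bZ(t)}^2$ over the validation block. The validated estimator $\wh\beta$ is the $\wh\beta_h$ that minimizes $F(\wh\beta_h)+h/\bar n$.

\section{Theoretical properties}
\label{sec:theory}

{\em Notation.} Positive constants $C$ and $c$ depend only on $\alpha$, $L$ and $d$, and may change from line to line. Probabilities refer to both the observations and the random draws. Computing time counts arithmetic operations, comparisons, roundings, elementary functions, memory accesses and uniform draws, each at unit cost.

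We make one assumption.

\begin{assumption}
\label{ass}
For all $\omega$, the eigenvalues of $f(\omega)=\sum_{l\in\mathbb Z}\Cov(X(l),X(0))\,e^{-\mathrm il\omega}$ lie in $[\alpha,1]$, where $\alpha\in(0,1/3]$ is known.
\end{assumption}

After multiplication by a scalar, every stable process satisfies these bounds for some $\alpha$. Spectral bounds of this kind also determine the curvature, the regularization parameters and the required sample size in \citet{BM15} and \citet{SBE17}.

The main result bounds statistical error and computing time together. It does not assume sparsity.

\begin{theorem}
\label{thm:main}
Let Assumption \ref{ass} hold, and let $N\ge1$, $h\in[1,p]$ and $\eps\in(0,1)$. Put
\[
\cE=\frac hN+\sum_a\min\Big\{(\bs_a)^2,\ \frac1N\log\frac{e+p(0,d_a)/h}{\eps}\Big\}.
\]
\begin{itemize}
\item[(a)] We have $\E\norm{\wh\beta_h-\bs}^2\le C\cE$, and $\norm{\wh\beta_h-\bs}^2\le C\cE$ with probability at least $1-\eps$.
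\item[(b)] The expected computing time is at most
\[
CN\big\{\ell^{2d}\,p(0,\rho)+\ell^3\,(p/h+h)\big\}.
\]
With probability at least $1-C\ell^3\eps^3$, the computing time is at most $CN\{\ell^{2d}p(0,\rho)+\ell^3p/h\}$.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with the two-step $\ell_1$-penalized method]
Let $k\ge2$ and $s\ge1$, and take $h=1$ and $\eps$ a fixed negative power of $p$. Since $p\le p(0,r)^2$ for all $r\ge0$, part (a) gives the order $s\log p(0,\rho-\delta)/N$ of Theorem 2 of \citet{SBE17}. It does so for the whole vector, and without their conditions on signal strength, sample size and sampling. Our proof does not use their results. Their Lemma 2 treats the score of the model truncated at $\rho-\delta$ as centered, which fails when omitted and retained predictors are correlated. Here the effect of omitted coefficients is part of the error being bounded.
\end{remark}

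\begin{remark}[Statistical error]
With $h=k$ and $\eps=1/2$,
\begin{equation}
\label{eq:default}
\E\norm{\wh\beta_k-\bs}^2\le\frac CN\Big\{k+s\log\frac{e\,p(0,\rho)}{k}\Big\}.
\end{equation}
The logarithm involves only the average size of a neighborhood. If that size is bounded, the error per series is $O(1/N)$ however large $k$ is, even when $N\ll\log k$. By contrast, replacing $\log p$ with $\log p(0,\rho)$ gains at most a factor of two. The error is also insensitive to a few long edges. If all but $s'$ non-zero coefficients lie within distance $r$, then \eqref{eq:default} holds with $r$ in place of $\rho$ and an additional term $Cs'\log(ek)/N$.
\end{remark}

\begin{remark}[Computing time and sampling]
The estimator in \eqref{eq:default} takes expected time at most $C\ell^{2d+1}Np(0,\rho)$. For neighborhoods of bounded average size, this is the size $Nk$ of the data up to logarithmic factors, whereas computing all lagged inner products directly takes order $Nk^2$. In general, a search that costs $\ell^3Np/h$ adds $h/N$ to the error. The draws are uniform, so no information is needed about which nodes have long edges.
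\end{remark}

The next result shows that validation adapts to the sparsity as well as to the radius.

\begin{theorem}
\label{thm:adapt}
Let Assumption \ref{ass} hold, and let $\bs$ have at most $s$ non-zero entries, where $1\le s\le p(0,\rho)$. For all $N\ge1$, $h_0\in[1,k]$ and $\eps\in(0,1)$, with probability at least $1-2\eps-Ce^{-cN}$,
\[
\norm{\wh\beta-\bs}^2\le\frac CN\Big\{h_0+s\log\frac{e\,p(0,\rho)}{s\,\eps}\Big\}.
\]
The expected computing time is at most $CN\{\ell^{2d+1}p(0,\rho)+\ell^3(p/h_0+kN)\}$. With probability at least $1-C\ell^4\eps^3$, the computing time obeys this bound without the term $kN$.
\end{theorem}

Knowing the radius would not give a better rate.

\begin{theorem}
\label{thm:lower}
Fix any positions, $r\ge0$ and an integer $1\le s\le p(0,r)$. Let $k_r$ be the largest number of nodes within distance $r$ of a node, itself included, and let $\bar s=1+sk_r/p(0,r)$. For every estimator $\wt\beta$, there is a process satisfying Assumption \ref{ass}, with $\rho\le r$ and at most $s$ non-zero coefficients, under which
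\[
\norm{\wt\beta-\bs}^2\ge c\,s\,\min\Big\{\frac1N\log\frac{e\,p(0,r)}{s},\ \frac1{\min(s,\bar s^2)}\Big\}
\]
with probability at least $1/16$.
\end{theorem}

\begin{remark}[Optimality]
Write $P=p(0,r)$. For $h_0\le s$ and a small fixed $\eps$, Theorems \ref{thm:adapt} and \ref{thm:lower} match whenever $N\ge C\min(s,\bar s^2)\log(eP/s)$. For any positions, this includes the regime $N\gtrsim s\log p$ of \citet{SBE17}. For evenly spread positions $\bar s$ is of order $1+s/k$, and the condition does not involve the size of the network.

In this range, and for $s\ge k$, optimal error and nearly linear time hold together in two cases. The choice $h=k$ suffices if $s/k\le(P/k)^{\theta}$ for a fixed $\theta<1$. The choice $h\asymp s$ suffices if the order of $s$ is known. In the remaining case of nearly full neighborhoods and unknown $s$, Theorem \ref{thm:adapt} with $h_0=k$ offers two options. A fixed $\eps$ keeps the optimal error and adds $C\ell^3kN^2$ operations. The choice $\eps=\log^{-2}(4pN)$ keeps the time nearly linear with high probability and adds $Cs\log\log(4pN)/N$ to the error.
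\end{remark}

\begin{remark}[The gain from spatial structure]
If $r$ is the diameter of the network and $s=k$, the lower bound is of order $k\min\{1,\log(ek)/N\}$. With neighborhoods of bounded size, \eqref{eq:default} gives $k/N$. Spatial structure thus removes the whole factor $\log k$, even though the radius is unknown.
\end{remark}

\section{Discussion}

The benefits of a short radius can be had without recovering the radius. This is why no condition on the signal strength is needed.

The results concern rates. The constants are conservative, the method needs bounds on the spectral density, and we have not studied its numerical performance. A practical version would presumably use shorter gaps and lower thresholds.

Two questions about computing time remain. When $s\ll k$, the choice $h\asymp s$ gives the optimal error at a search cost of order $Np/s$ up to logarithmic factors, and we do not show that this cost is necessary. Also, unlike the error bound, the time bound depends on the longest edge. Working radii that vary from node to node might remove that dependence.

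\begin{thebibliography}{99}

\bibitem[Agarwal et al.(2012)]{ANW12}
Agarwal, A., Negahban, S., and Wainwright, M. J. (2012). Stochastic optimization and sparse statistical recovery: An optimal algorithm for high dimensions. arXiv:1207.4421.

\bibitem[Bai(2026)]{Bai26}
Bai, P. (2026). High-dimensional multivariate VAR estimation with spatio-temporal structure. arXiv:2605.00806.

\bibitem[Basu and Michailidis(2015)]{BM15}
Basu, S., and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. {\em Annals of Statistics}, 43, 1535--1567.

\bibitem[Bellec et al.(2018)]{BLT18}
Bellec, P. C., Lecu\'e, G., and Tsybakov, A. B. (2018). Slope meets Lasso: Improved oracle bounds and optimality. {\em Annals of Statistics}, 46, 3603--3642.

\bibitem[Demko et al.(1984)]{DMS84}
Demko, S., Moss, W. F., and Smith, P. W. (1984). Decay rates for inverses of band matrices. {\em Mathematics of Computation}, 43, 491--499.

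\bibitem[Donoho and Johnstone(1994)]{DJ94}
Donoho, D. L., and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. {\em Biometrika}, 81, 425--455.

\bibitem[Goldreich(2017)]{Go17}
Goldreich, O. (2017). {\em Introduction to Property Testing}. Cambridge University Press.

\bibitem[Guo et al.(2016)]{GWY16}
Guo, S., Wang, Y., and Yao, Q. (2016). High-dimensional and banded vector autoregressions. {\em Biometrika}, 103, 889--903.

\bibitem[Hu et al.(2022)]{HRSD22}
Hu, Z., Ranganathan, S., Shao, Y., and Deng, X. (2022). Neighborhood VAR: Efficient estimation of multivariate timeseries with neighborhood information. arXiv:2209.08421.

\bibitem[Kock and Callot(2015)]{KC15}
Kock, A. B., and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. {\em Journal of Econometrics}, 186, 325--344.

\bibitem[Laurent and Massart(2000)]{LM00}
Laurent, B., and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\em Annals of Statistics}, 28, 1302--1338.

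\bibitem[Peixoto(2024)]{Pe24}
Peixoto, T. P. (2024). Scalable network reconstruction in subquadratic time. arXiv:2401.01404.

\bibitem[Schweinberger et al.(2017)]{SBE17}
Schweinberger, M., Babkin, S., and Ensor, K. B. (2017). High-dimensional multivariate time series with additional structure. {\em Journal of Computational and Graphical Statistics}, 26, 610--622. arXiv:1510.02159.

\bibitem[Stokell and Shah(2021)]{SS21}
Stokell, B. G., and Shah, R. D. (2021). High-dimensional regression with potential prior information on variable importance. arXiv:2109.11281.

\bibitem[Wang et al.(2020)]{WSZM20}
Wang, Z., Safikhani, A., Zhu, Z., and Matteson, D. S. (2020). Regularized estimation in high-dimensional vector auto-regressive models using spatio-temporal information. arXiv:2012.10030.

\end{thebibliography}

\appendix

\section{Proofs}

Let $\cT$ be the covariance operator of the whole process, acting on square-summable arrays indexed by time and node. It has symbol $f$, so $\alpha I\preceq\cT\preceq I$. In particular,
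\[
\alpha I\preceq\Gamma\preceq I,\qquad \bs\Gamma(\bs)^\top+\Sigma\preceq I.
\]
Hence $\Sigma\preceq I$, and the rows of $\bs$ have norm at most $R$. So do the rows of every iterate $b$, which gives $|G_a|\le2R$.

We use Lemma 1 of \citet{LM00} in the following form. If $Y$ is a centered Gaussian vector with covariance matrix $\Omega$, then for all $y>0$,
\begin{equation}
\label{eq:LM}
\P\big(\big|\norm Y^2-\tr\Omega\big|>2\norm\Omega\sqrt y+2\norm\Omega_\op\,y\big)\le2e^{-y}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

The proof rests on five lemmas. They concern the geometry, the decay of dependence, the gradient noise, Step 1 and Step 2. Put
\[
\cR(n)=\frac hn+\sum_a\min\{(\bs_a)^2,\ x_a/n\}.
\]

\begin{lemma}
\label{lem:geo}
The following hold for any positions.
\begin{itemize}
\item[(a)] $p(0,ur)\le Cu^d\,p(0,r)$ for all $u\ge1$ and $r\ge0$.
\item[(b)] $p(0,d_a)\le r_a\le\min\{p,\ Cp(0,d_a)\}$.
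\item[(c)] $\sum_ae^{-2x_a}\le\eps^2h$ and $|\cA_n|\le he^n$. Each row has at most $e^{2n}$ indices in $\cA_n$.
\item[(d)] $\sum_{a\notin\cA_n}(\bs_a)^2\le R^2\,\cR(n)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume $r>0$. Partition $\mathbb R^d$ into cubes of side $r/\sqrt d$, containing $y_1,y_2,\dots$ nodes. Then $p(0,r)\ge L\sum_jy_j^2$. Each cube is within distance $ur$ of at most $Cu^d$ cubes. Summing $y_jy_{j'}\le(y_j^2+y_{j'}^2)/2$ over such pairs of cubes gives $p(0,ur)\le Cu^dL\sum_jy_j^2$.

(b) The count $\nu_i(\sigma_a)$ includes all nodes within distance $d_a$ of $i$, and only nodes within distance $2\sqrt d\,\sigma_a\le4\sqrt d\,d_a$. Sum over $i$ and apply (a).

(c) At most $y$ indices have $r_a\le y$, as one sees by applying (b) to the one with the largest distance. In the same way, each row has at most $y$ indices with $q_a\le y$. Since $x_a\le n$ implies $r_a\le he^n$, both counts follow. Moreover, the $m$th smallest global rank is at least $m$, so
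\[
\sum_ae^{-2x_a}\le\eps^2\int_0^\infty(e+y/h)^{-2}\,dy\le\eps^2h.
\]

(d) If $x_a>n$, then $(\bs_a)^2\le R^2\min\{(\bs_a)^2,x_a/n\}$. It remains to treat the indices with $x_a\le n$ and $q_a>e^{2n}$, if there are any. Let $\sigma$ be their largest scale $\sigma_a$, so that $\sum_i\nu_i(\sigma)\le he^n$. The dyadic grids are nested, so $\nu_i$ is non-decreasing along the scales. Each row $i$ containing such an index therefore has $\nu_i(\sigma)>e^{2n}$. There are at most $he^{-n}\le h/n$ such rows, and each contributes at most $R^2$.
\end{proof}

For a given block of length $n$, let $\cF$ be generated by the observations before its gap and by the draws of all earlier stages. Write $\bar Y=\E(Y\mid\cF)$ and $\wt Y=Y-\bar Y$ for a random vector $Y$. Let $\Psi(t)$ stack $X(t)$ and $Z(t)$.

\begin{lemma}
\label{lem:decay}
\begin{itemize}
\item[(a)] Let $m\ge0$ be an integer. If the supports of two arrays $u,u'$ are more than $mL$ apart in time, or more than $3m\rho$ apart in space, then $|u^\top\cT u'|\le e^{-\alpha m}\norm u\norm{u'}$.
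\item[(b)] For $t$ in the block, $\Cov(\bar\Psi(t))\preceq e^{-6n}I$ and $\alpha I\preceq\Cov(\wt\Psi(t))\preceq I$. The vectors $\wt\Psi(t)$ are jointly Gaussian and independent of $\cF$.
\item[(c)] Let $D_0,\dots,D_L$ be $\cF$-measurable matrices, and stack the vectors $\sum_lD_l\wt X(t-l)$ over any set of times $t$ in the block. Given $\cF$, the covariance matrix of the result has operator norm at most $(\sum_l\norm{D_l}_\op)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The symbol of $\cT^{-1}$ is $\Phi^*\Sigma^{-1}\Phi$, where $\Phi=I-\sum_lA_le^{-\mathrm il\omega}$. Thus the entries of $\cT^{-1}$ vanish at time lags above $L$ and at distances above $3\rho$. Since $0\preceq I-\alpha\cT^{-1}\preceq(1-\alpha)I$, we have
\[
\cT=\alpha\sum_{j\ge0}(I-\alpha\cT^{-1})^j.
\]
The terms with $j\le m$ contribute nothing to $u^\top\cT u'$. The remainder has norm at most $(1-\alpha)^{m+1}\le e^{-\alpha m}$.

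(b) The times involved in $\Psi(t)$ are more than $mL$ after those in $\cF$, where $m=gn/L-1$. By the choice of $g$, $\alpha m\ge3n+\log R$. The Gaussian regression formula and (a) give
\[
\Cov(\bar\Psi(t))\preceq\alpha^{-1}e^{-2\alpha m}I\preceq e^{-6n}I.
\]
The residuals $\wt X(t')$ at finitely many distinct times after those in $\cF$ are jointly Gaussian and independent of $\cF$. Their joint covariance matrix is a Schur complement of a principal submatrix of $\cT$, so its eigenvalues lie in $[\alpha,1]$.

(c) By the last sentence, the term with lag $l$ contributes a standard deviation of at most $\norm{D_l}_\op$ to any linear functional of unit norm. Add these contributions.
\end{proof}

\begin{lemma}
\label{lem:noise}
In a stage of length $n$, for every $a\in\cA_n$, every level $v$ and every $y>0$,
\[
\P\Big(|\wh G_a(v)-G_a|>K\sqrt{vy/n}\Big)\le5e^{-y}.
\]
\end{lemma}

\begin{proof}
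Put $w=n/v$ and $\kappa=K/3$, and note that $\kappa\ge8R$. The claim is trivial for $y<1$. For $y>w$ the event is empty, because $|\wh G_a(v)-G_a|\le4R$. So let $1\le y\le w$. Truncation cannot increase the error, and we may ignore it.

Let $a=(i,j)$, $U(t)=X_i(t)-b_iZ(t)$ and $V(t)=Z_j(t)$. Then $U(t)=u^\top\Psi(t)$ for an $\cF$-measurable vector $u$ with $\norm u\le2R$. By Lemma \ref{lem:geo}(c), $u$ is supported on a non-random set of size at most $e^{2n}+1$. Lemma \ref{lem:decay}(b) and the Cauchy--Schwarz inequality give
\[
\E\,\bar U(t)^2\le8R^2e^{-4n},\quad \E\,\bar V(t)^2\le e^{-6n},\quad \E\,\wt U(t)^2\le4R^2,\quad \E\,V(t)^2\le1.
\]
Since $\Cov(\Psi(t))-\Cov(\wt\Psi(t))=\Cov(\bar\Psi(t))$, we also have
\[
\big|\E\{\wt U(t)\wt V(t)\mid\cF\}-G_a\big|\le2Re^{-6n}.
\]
Write the average of $UV$ over the $w$ time points as $G_a+\zeta+\zeta'$, where $\zeta$ is the average of $\wt U\wt V-\E(\wt U\wt V\mid\cF)$. From $UV=\wt U\wt V+\bar UV+\wt U\bar V$ and the bounds above, $\E|\zeta'|\le8Re^{-2n}$. By Markov's inequality,
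\[
\P\big(|\zeta'|>\kappa\sqrt{y/w}\big)\le\sqrt n\,e^{-2n}\le e^{-y}.
\]
Next, $4\wt U\wt V=(\wt U+\wt V)^2-(\wt U-\wt V)^2$. By Lemma \ref{lem:decay}(c), the two $w$-dimensional vectors $(\wt U(t)\pm\wt V(t))_t$ have conditional covariance matrices of operator norm at most $(2+\sqrt LR)^2=\kappa$. Applying \eqref{eq:LM} to both gives $\P(|\zeta|>2\kappa\sqrt{y/w})\le4e^{-y}$.
\end{proof}

Call a pair $(a,v)$ {\em inaccurate} in a stage if $a\in\cA_n$ and $|\wh G_a(v)-G_a|>\tau_a(v)/2$. This property does not depend on the draws of that stage. By Lemma \ref{lem:noise},
\begin{equation}
\label{eq:inacc}
\P\big((a,v)\text{ is inaccurate}\big)\le5e^{-3x_a}v^{-3}.
\end{equation}
Call an index $a$ {\em heavy} if $a\in\cA_n$ and $|G_a|>2\tau_a(1)$.

\begin{lemma}
\label{lem:search}
In a stage of length $n$, let $\wh\rho$ be the radius after Step 1. Let $M$ be the sum of $G_a^2$ over the heavy indices with $d_a>\wh\rho$. Then
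\[
\E\,(M-96K^2h/n)_+\le C\eps h/n.
\]
\end{lemma}

\begin{proof}
For heavy $a$, let $v_a$ be the largest level with $|G_a|>2\tau_a(v_a)$. Since $\tau_a(n)>2R$, we have $2v_a\le n$. Using also $x_a\le\log(4p/\eps)$,
\begin{equation}
\label{eq:level}
G_a^2\le4\tau_a(2v_a)^2=\frac{96K^2v_a\{x_a+\log(2v_a)\}}{n}\le\frac{96K^2\ell\,v_a}{n}.
\end{equation}
Split $M=M_1+M_2$, where $M_1$ collects the indices for which $(a,v_a)$ is inaccurate. By \eqref{eq:inacc}, \eqref{eq:level} and Lemma \ref{lem:geo}(c),
\[
\E M_1\le\frac Cn\sum_a\sum_v\{x_a+\log(2v)\}\,e^{-3x_a}v^{-2}\le\frac Cn\sum_ae^{-2x_a}\le\frac{C\eps h}{n}.
\]

Now condition on all observations and on the draws of earlier stages. This fixes the set $\mathcal D$ of heavy indices for which $(a,v_a)$ is not inaccurate. An index $a\in\mathcal D$ is flagged whenever it is drawn at level $v_a$.

Let $z>0$. Let $r$ be the largest distance such that the sum of $G_a^2$ over $\mathcal D_r=\{a\in\mathcal D:d_a\ge r\}$ exceeds $96K^2zh/n$. If there is no such $r$, then $M_2\le96K^2zh/n$. Otherwise, $M_2>96K^2zh/n$ implies $\wh\rho<r$, so that no $a\in\mathcal D_r$ was drawn at level $v_a$. By \eqref{eq:level}, $\sum_{a\in\mathcal D_r}v_a\ge zh/\ell$. The draws are independent and uniform, and hence
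\[
\P(M_2>96K^2zh/n)\le\exp\Big(-\sum_{a\in\mathcal D_r}\frac{I_{v_a}}p\Big)
\le\exp\Big(-\frac{\ell^2}h\sum_{a\in\mathcal D_r}v_a\Big)\le e^{-\ell z}.
\]
Integrate over $z\ge1$ and use $e^{-\ell}/\ell\le\eps$.
\end{proof}

\begin{lemma}
\label{lem:step}
If a stage of length $n$ takes $b$ to $b^+$, then
\[
\norm{b^+-\bs}\le(1-\alpha)\norm{b-\bs}+C\sqrt{\cR(n)}+W,
\]
where $W\ge0$ and $\E W^2\le C\eps h/n$.
\end{lemma}

\begin{proof}
Step 2.2 projects onto a convex set containing $\bs$, so it suffices to treat the output $b'$ of Step 2.1. Put $H=(\bs-b)(I-\Gamma)$. Then $b+G=\bs-H$ and $\norm H\le(1-\alpha)\norm{b-\bs}$. Write $\tau_a=\tau_a(1)$ and $\xi_a=\wh G_a(1)-G_a$. There are three kinds of indices.

First, let $a\in\cA_n$ and $d_a\le\wh\rho$, so that $b'_a=\soft(\bs_a-H_a+\xi_a,\tau_a)$. Soft thresholding is $1$-Lipschitz, and $|\soft(y+z,\tau)-y|\le\min(|y|,2\tau)$ when $|z|\le\tau$. Hence
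\[
|b'_a-\bs_a|\le|H_a|+\min(|\bs_a|,2\tau_a)+(|\xi_a|-\tau_a)_+.
\]

Second, let $a\in\cA_n$ and $d_a>\wh\rho$. Then $b_a=b'_a=0$ and $\bs_a=H_a+G_a$. Hence
\[
|b'_a-\bs_a|\le|H_a|+\min(|\bs_a|,2\tau_a)+|G_a|\,1\{a\text{ is heavy}\}.
\]

Third, if $a\notin\cA_n$, then $|b'_a-\bs_a|=|\bs_a|$, and Lemma \ref{lem:geo}(d) applies.

Since $\tau_a^2=12K^2x_a/n$, the triangle inequality gives
\[
\norm{b'-\bs}\le\norm H+C\sqrt{\cR(n)}+\sqrt M+\Big\{\sum_{a\in\cA_n}(|\xi_a|-\tau_a)_+^2\Big\}^{1/2}.
\]
By Lemma \ref{lem:noise}, $\E(|\xi_a|-\tau_a)_+^2\le\E(\xi_a^2-\tau_a^2)_+\le5K^2e^{-12x_a}/n$. These terms sum to at most $C\eps h/n$ by Lemma \ref{lem:geo}(c). Finally, $\sqrt M\le C\sqrt{\cR(n)}+(M-96K^2h/n)_+^{1/2}$, and Lemma \ref{lem:search} bounds the second moment of the last term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\em Statistical error.} Since $x_a\ge1$, the initial error satisfies $\norm\bs^2\le R^2\cR(1)$. Also $\cR(n)\le(n'/n)\cR(n')$ for $n\le n'$, and $\cR(N)\le C\cE$ by Lemma \ref{lem:geo}(b). If no stage is run, then $N\le C$ and the theorem follows. Otherwise $\bar n\ge cN$.

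Iterate Lemma \ref{lem:step}. The terms from a stage of length $2^{-j}\bar n$ are multiplied by at most $(1-\alpha)^{Jj}\le e^{-j}$. The same holds for the initial error, with $j=\log_2\bar n$. Because $\sum_j(\sqrt2/e)^j<\infty$, Minkowski's inequality gives
\[
\norm{\wh\beta_h-\bs}\le C\sqrt{\cR(\bar n)}+W',\qquad \E\,W'^2\le C\eps h/N.
\]
This proves the bound in expectation. By Markov's inequality, $W'^2\le Ch/N$ with probability at least $1-\eps$, which completes the proof of (a).

{\em Growth of the radius.} Let $T\le C\ell$ be the number of stages and $m=\lceil(\log N)/(2\alpha)\rceil$. Consider a stage that starts with radius $\wh\rho$. Row $i$ of $\bs-b$ involves only nodes within distance $\max(\rho,\wh\rho)$ of $i$. If $d_a>\max(\rho,\wh\rho)+3m\rho$, Lemma \ref{lem:decay}(a) therefore gives
\[
|G_a|\le2Re^{-\alpha m}\le2R/\sqrt N\le\tau_a(v)/2\quad\text{for all levels }v.
\]
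Such an index can be flagged at level $v$ only if $(a,v)$ is inaccurate.

Let $\rho'$ be the largest $d_a$ among the inaccurate pairs drawn in any stage, with $\rho'=0$ if there are none. By induction over the stages, the final radius satisfies $\wh\rho\le\rho'+(1+3mT)\rho$. Lemma \ref{lem:geo}(a) yields
\begin{equation}
\label{eq:radius}
p(0,\wh\rho)\le C\,p(0,\rho')+C\ell^{2d}\,p(0,\rho).
\end{equation}
The draws of a stage are independent of which pairs are inaccurate in it, and $I_v/p\le2\ell^2v/h$. By \eqref{eq:inacc} and Lemma \ref{lem:geo}(c), the expected number of inaccurate pairs drawn is at most
\begin{equation}
\label{eq:none}
T\sum_v\frac{2\ell^2v}h\sum_a5e^{-3x_a}v^{-3}\le C\ell^3\eps^3.
\end{equation}
Weighting each pair by $p(0,d_a)\le r_a\le he^{x_a}$ in the same sum gives
\begin{equation}
\label{eq:false}
\E\,p(0,\rho')\le p(0,0)+C\ell^3h.
\end{equation}

{\em Computing time.} Let $\wh\rho$ be the final radius. In any stage, the indices within the current radius can be listed by sorting the nodes into cubes of that side length and inspecting equal and adjacent cubes. If the radius is zero, we sort the positions instead. By Lemma \ref{lem:geo}(a), this costs at most $C\{k\ell+p(0,\wh\rho)\}$.

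In a stage of length $n$, the residuals $X(t)-bZ(t)$ and Step 2 cost at most $Cn\,p(0,\wh\rho)$. Given the residuals, Step 1 costs at most $C\sum_vI_v\,n/v\le C\ell^3np/h$. The stage lengths sum to at most $N$, so the total is at most
\[
CN\{k\ell+p(0,\wh\rho)+\ell^3p/h\}.
\]
The two claims of (b) follow from \eqref{eq:radius}, combined with \eqref{eq:false} and \eqref{eq:none} respectively.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adapt}}

We may assume that $\bar n$ exists, since otherwise $N\le C$ and the probability bound is vacuous. Let $n=\bar n$, and let $\cF$ refer to the validation block. For $h\in\cH$, the matrix $D^h=\bs-\wh\beta_h$ is $\cF$-measurable. Put $Q_h=n^{-1}\sum_t\norm{D^hZ(t)}^2$, where sums over $t$ run through the validation block. One more lemma is required.

\begin{lemma}
\label{lem:valid}
With probability at least $1-Ce^{-cN}$, for all $h\in\cH$,
\[
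\norm{D^h}^2\le C(Q_h+h/n)\quad\text{and}\quad Q_h\le C(\norm{D^h}^2+h/n).
\]
\end{lemma}

\begin{proof}
Fix $h$ and write $D=D^h$. Given $\cF$, the stacked vector $(D\wt Z(t))_t$ is centered Gaussian. By Lemma \ref{lem:decay}, its covariance matrix $\Omega$ satisfies
\[
\alpha n\norm D^2\le\tr\Omega\le n\norm D^2,\qquad\norm\Omega_\op\le L\norm D^2,
\]
and hence $\norm\Omega^2\le Ln\norm D^4$. By \eqref{eq:LM} with $y=cn$, with probability at least $1-2e^{-cn}$,
\begin{equation}
\label{eq:v1}
\frac{\sqrt\alpha}2\norm D\le\Big\{\frac1n\sum_t\norm{D\wt Z(t)}^2\Big\}^{1/2}\le2\norm D.
\end{equation}
Write $D=D'+D''$, where $D'$ keeps the entries in $\cA_n$. Then $D''$ is non-random and $\norm{D''}\le\norm D$. By Lemmas \ref{lem:geo}(c) and \ref{lem:decay}(b),
\[
\E\norm{D''\bar Z(t)}^2\le e^{-6n}\norm{D''}^2,\qquad
\E\norm{D'\bar Z(t)}^2\le4R^2\sum_{(i,j)\in\cA_n}\E\,\bar Z_j(t)^2\le4R^2he^{-5n}.
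\]
By Markov's inequality, with probability at least $1-Ce^{-n}$,
\begin{equation}
\label{eq:v2}
\frac1n\sum_t\norm{D''\bar Z(t)}^2\le\frac\alpha{16}\norm D^2,\qquad
\frac1n\sum_t\norm{D'\bar Z(t)}^2\le\frac hn.
\end{equation}
The claims for $h$ follow from \eqref{eq:v1}, \eqref{eq:v2} and the triangle inequality.

It remains to take a union bound. If $h<ke^{-n}$, then $\cA_n$ is empty because $r_a\ge k$. For all such $h$ we have $D=D''=\bs$, so the events above coincide. The other values of $h$ lie in $[ke^{-n},kN]$, and there are at most $CN$ of them. The factor $CN$ is absorbed by changing $c$ and $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Put $P=p(0,\rho)$. If $s>kN$, the error bound follows from $\norm{\wh\beta-\bs}^2\le4R^2k$. Otherwise there is an $h_*\in\cH$ with $s/2<h_*\le\max(s,h_0)$. By Theorem \ref{thm:main}(a), with probability at least $1-\eps$,
\begin{equation}
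\label{eq:good}
\norm{D^{h_*}}^2+\frac{h_*}n\le\frac CN\Big\{h_0+s\log\frac{eP}{s\eps}\Big\}.
\end{equation}

We have $F(\wh\beta_h)-F(\bs)=Q_h+2S_h$, where $S_h=n^{-1}\sum_t\bm e(t)^\top D^hZ(t)$. The error $\bm e(t)$ is independent of the past and of the draws, and $\Sigma\preceq I$. Successive conditioning gives
\[
\E\exp(\pm nS_h/4-nQ_h/32)\le1.
\]
Let $z=\log(2|\cH|/\eps)$. With probability at least $1-\eps$, we then have $|S_h|\le Q_h/8+4z/n$ for all $h\in\cH$. On this event the selected value $\wh h$ satisfies
\[
\tfrac34Q_{\wh h}+\wh h/n\le\tfrac54Q_{h_*}+h_*/n+16z/n.
\]
On the event of Lemma \ref{lem:valid}, it follows that $\norm{D^{\wh h}}^2\le C(\norm{D^{h_*}}^2+h_*/n+z/n)$. Since $|\cH|\le p\le P^2$, and $s\log\{eP/(s\eps)\}$ increases on $[1,P]$,
\[
z\le2\log(eP/\eps)\le2s\log\{eP/(s\eps)\}.
\]
Together with \eqref{eq:good}, this proves the error bound.

For the computing time, sum the bounds of Theorem \ref{thm:main}(b) over the geometric grid $\cH$, which has at most $C\ell$ elements. Evaluating $F(\wh\beta_h)$ costs at most $Cn\,p(0,\wh\rho)$, where $\wh\rho$ is the final radius of that run, and so does not change the order.
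\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We draw a process at random and apply Fano's inequality to groups of coefficients.

{\em The prior.} Let $P=p(0,r)$, $s'=\min(s,P/L)$ and $\gamma=\lfloor P/(Ls')\rfloor$. Then $s'\ge s/L$ and $\gamma\ge\max\{1,P/(2Ls)\}$, so $\log(4\gamma)\ge c\log(eP/s)$. For a small constant $c_0>0$, put
\[
\mu^2=c_0\min\Big\{\frac{\log(4\gamma)}N,\ \frac1{\min(s,\bar s^2)}\Big\}.
\]
Among the $P/L$ entries of $A_1$ at distances up to $r$, form $s'$ disjoint groups of size $\gamma$. Independently in each group $j$, choose an entry and a value in $\{\pm\mu,\pm2\mu\}$ uniformly. Call the outcome $\eta_j$; it has $4\gamma$ possible values.

Delete every chosen entry that shares its row or column with more than $16k_r/\gamma$ other chosen entries. Given $\eta_j$, the expected number of such entries is at most $2k_r/\gamma$. Hence the entry of group $j$ is deleted with probability at most $1/8$. Let $A_1=A$ be the resulting matrix, and set $A_2=\dots=A_L=0$ and $\Sigma=(9/16)I$.

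Each row and column of $A$ has at most $1+16k_r/\gamma\le C\bar s$ non-zero entries. Bounding the operator norm by row and column sums, or by the Euclidean norm, gives
\[
\norm A_\op\le C\mu\min(\bar s,\sqrt s)\le1/4
\]
when $c_0$ is small. The process is then stable, and the eigenvalues of $f$ lie in $[9/25,1]$. So it belongs to the class in the theorem.

{\em Information.} The matrix $\Omega=(16/9)\Cov(X(t))$ satisfies $\Omega=I+A\Omega A^\top$ and $I\preceq\Omega\preceq(16/15)I$. Consider the Kullback--Leibler divergence of the law of the data from its law under $A=0$. The first observation contributes
\[
\{\tr(\Omega-I)-\log\det\Omega\}/2\le\tr(A\Omega A^\top)/2,
\]
and each transition contributes $\tr(A\Omega A^\top)/2\le\norm A^2$. For small $c_0$, the divergence is thus at most $4(N+L)s'\mu^2\le s'\log(4\gamma)/4$. This bounds the mutual information between $(\eta_j)_j$ and the data. As the $\eta_j$ are independent, it also bounds the sum of their individual mutual informations with the data.

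{\em Conclusion.} Decode $\eta_j$ by rounding the restriction of $\wt\beta$ to group $j$ to the nearest of the $4\gamma$ candidate vectors. By Fano's inequality, the average probability of a decoding error is at least
\[
1-\frac{\log(4\gamma)/4+\log2}{\log(4\gamma)}\ge\frac14.
\]
The fraction of groups that are wrongly decoded and whose entry was not deleted therefore has mean at least $1/8$. So it is at least $1/16$ with probability at least $1/16$. The candidates are at least $\mu$ apart, and each such group adds at least $\mu^2/4$ to the squared error. Hence $\norm{\wt\beta-\bs}^2\ge s'\mu^2/64$ with probability at least $1/16$ under the prior, and therefore under at least one process in its support. \qed

\end{document}
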